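# Optimal inertial acceleration of the most-violated-constraint rule for split systems with known optimal values

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a consistent split system of $N+M$ convex minimization problems in Hilbert spaces, coupled by a bounded linear operator $A$, whose optimal values are known. At each query point a method sees only the constraint with the largest Moreau gap. For feasibility problems this is the remotest set. We construct a deterministic inertial method whose proximal residuals after $n$ queries are all $O(R\sqrt{N+M\|A\|^2}/n)$, where $R$ is the initial distance to the solution set. The method needs neither $\|A\|$ nor $R$, solves one convex program in at most $N+M+2$ variables per query, and converges strongly to the nearest solution. In infinite dimension, for $N,M\ge2$ and $n\ge\max\{N,M\}$, the rate is optimal among deterministic methods up to an absolute constant. For $m\ge 2$ convex sets, the optimal deterministic error is of order $R\sqrt{\min\{m,n\}}/n$. We also show that, given the problem constants, a maximum of $m$ convex functions with $L$-Lipschitz gradients can be minimized to accuracy $\varepsilon$ with $O(m+R\sqrt{mL/\varepsilon})$ ordinary subgradient queries, up to logarithmic factors.

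**Keywords:** split minimization problem, remotest-set control, inertial method, oracle complexity, strong convergence

**MSC 2020:** 90C25, 90C60, 65K10, 47J25

## 1 Introduction

In what follows, $H$, $H_1$ and $H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is a nonzero bounded linear operator. The multiple-set split feasibility problem (MSSFP) of Censor et al. [1] asks for a common point of closed convex sets $C_1,\dots,C_N\subset H_1$ whose image under $A$ lies in closed convex sets $Q_1,\dots,Q_M\subset H_2$. Replacing the sets by proper lower semicontinuous convex functions gives the *split system of minimization problems* (SSMP): find a point of

$$\Gamma=\Big\{x\in\bigcap_{i=1}^N\arg\min f_i:\ Ax\in\bigcap_{j=1}^M\arg\min g_j\Big\}.\tag{1}$$

We assume $\Gamma\neq\emptyset$, fix $\lambda>0$, and put

$$l_i(x)=\tfrac12\|(I-\operatorname{prox}_{\lambda f_i})x\|^2,\qquad h_j(x)=\tfrac12\|(I-\operatorname{prox}_{\lambda g_j})Ax\|^2 .$$

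The error of a point is its largest proximal residual, $r(x)=\max_{i,j}\{\sqrt{2l_i(x)},\sqrt{2h_j(x)}\}$.

For $N=M=1$, Moudafi and Thakur [2] adapted the step size of López et al. [3] to obtain a method that does not use $\|A\|$. Shehu and Iyiola [4] added an inertial term. Gebrie and Wangkeeree [5] treated the system (1) by combining these devices with a viscosity step and a greedy rule: among the $f_i$, only the one with the largest $l_i$ enters the update. Their theorem gives strong convergence when the inertial displacement is asymptotically negligible relative to the viscosity parameter. It gives no rate, and the evidence for acceleration is numerical.

For sets, the greedy rule is the classical remotest-set control [6,7]; see [8] for recent convergence results. Starting at distance $R$ from the intersection, it reaches error $\varepsilon$ within $O(R^2/\varepsilon^2)$ steps. The algorithm of [5] thus raises the following question.

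*How much can inertia accelerate a method that sees only the most violated of $m$ constraints?*

If all $m$ residual vectors are supplied at every point, Nesterov's minimax scheme [9, Section 2.3] needs $O(R/\varepsilon)$ rounds, hence $O(mR/\varepsilon)$ vectors. If only the worst one is supplied, the method faces a nonsmooth function with $m$ smooth pieces. The closest results we know are the bundle-level methods of Zhang and Sra [10] and their acceleration by Lin and Zhang [11]. These treat piecewise smooth functions, a class wider than finite maxima, under a growth condition. They make progress when two queries fall on the same piece, and their bounds are linear in the number of pieces.

For finite *sums*, randomization reduces the dependence on $m$ to $\sqrt m$ [12], and deterministic methods with component oracles cannot achieve this [13]. Randomized methods for finite maxima with component oracles are studied in [14,15].

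We show that the greedy rule gives the square root deterministically, and that the square root is exact. For general functions, we measure violation by the Moreau gaps

$$\begin{aligned}\phi_i(x)&=l_i(x)+\lambda\big(f_i(\operatorname{prox}_{\lambda f_i}x)-\min f_i\big),\\ \phi_{N+j}(x)&=h_j(x)+\lambda\big(g_j(\operatorname{prox}_{\lambda g_j}Ax)-\min g_j\big).\end{aligned}\tag{2}$$

A *greedy query* at $x$ returns an index $i$ maximizing $\phi_i(x)$ over both families, together with $\phi_i(x)$ and $\nabla\phi_i(x)$. For the MSSFP, the gaps are exactly $l_i$ and $h_j$. For other functions, evaluating (2) requires the optimal values, and the ranking may differ from the ranking by residuals in [5].

**Theorem 1.1.** *Let $\Gamma\ne\emptyset$, $x_0\in H_1$ and $R=\operatorname{dist}(x_0,\Gamma)$.*

*(a) There is a deterministic method, using neither $R$ nor $\|A\|$, whose outputs $\hat x_n$ after $n$ greedy queries converge strongly to $P_\Gamma x_0$ and satisfy*

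$$r(\hat x_n)\le 2^{13}\,\frac{R\sqrt{N+M\|A\|^2}}{n}.$$

*(b) Let $N,M\ge2$, $n\ge\max\{N,M\}$ and $H_1=H_2=\ell_2$, and prescribe positive values of $R$ and $\|A\|$. For every deterministic method making at most $n$ greedy queries, there is an MSSFP with these data on which its output $\hat x$ satisfies*

$$r(\hat x)\ge\frac1{10}\,\frac{R\sqrt{N+M\|A\|^2}}{n}.$$

Two further results accompany this theorem. Theorem 4.1(ii) shows that, for $n\ge m\ge4$, a deterministic method that chooses for itself which of $m$ sets to project onto has worst-case error $\Omega(mR/n)$. Being told the remotest set therefore gains a factor of order at least $\sqrt m$. Theorem 3.4 extends the square-root law, up to logarithms and with known problem constants, to maxima of smooth convex functions. There the optimal value is unknown and the active index is not revealed.

All our bounds count queries. A greedy query compares $m$ numbers and returns one vector, so the count measures the gradients formed or transmitted. It does not measure the work of locating the worst constraint.

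Several ingredients are borrowed. The extrapolation is that of accelerated level methods [16]. One affine minorant per component is stored, as in incremental methods [17]. The logarithmic barrier comes from analytic-center methods [18], and old constraints are compressed into a half-space as in Haugazeau's method [19]. The new ingredient is the form of the slacks in the barrier. It makes a cut from *any* violated constraint raise a potential by a fixed amount, while each advance of the extrapolation lowers the potential by at most one.

Section 2 lists the tools. Section 3 contains the algorithms and their analysis, Section 4 the examples proving optimality, and Section 5 some concluding comments.

## 2 Preliminary

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$. It satisfies $\langle P_Cx-x,u-P_Cx\rangle\ge0$ for $u\in C$. Affine functions are understood to be continuous.

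**Lemma 2.1.** [20, Chapter 12] *Let $f$ be a proper lower semicontinuous convex function with a minimizer, and write $p(x)=\operatorname{prox}_{\lambda f}x$. The function*
$$x\mapsto\tfrac12\|x-p(x)\|^2+\lambda\big(f(p(x))-\min f\big)$$
*is convex and nonnegative, vanishes exactly on $\arg\min f$, and has the $1$-Lipschitz gradient $I-p$.*

**Lemma 2.2.** *Let $\phi:H\to\mathbb R$ have an $L$-Lipschitz gradient, where $L>0$, and let $b\le\phi$ be affine. Then*

$$\|\nabla\phi(x)-\nabla b\|^2\le2L\big(\phi(x)-b(x)\big)\qquad\text{for all }x\in H.$$

**Proof.** Put $\chi=\phi-b\geq 0$. The descent lemma gives $0\le\chi(x-\nabla\chi(x)/L)\le\chi(x)-\|\nabla\chi(x)\|^2/(2L)$. □

The next lemma is needed only for Theorem 3.4.

**Lemma 2.3.** *Let $\gamma$ be the Gaussian measure with mean $x_0$ and covariance $s^2I$ on a Euclidean space, and let $\xi$ be a standard normal variable.*

*(i) Let $K$ be convex with $\gamma(K)>0$, and let $z$ be its centroid with respect to $\gamma$. Every closed half-space with $z$ on its boundary contains a fraction between $1/e$ and $1-1/e$ of the measure of $K$.*

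*(ii) If $Z=\{u:|\langle a_k,u\rangle|\le c_k,\ 1\le k\le p\}$, then for every $x$,*

$$\gamma(x+Z)\ge\exp\Big(-\frac{\|x-x_0\|^2}{2s^2}\Big)\prod_{k=1}^p\Pr\big(s\|a_k\|\,|\xi|\le c_k\big).$$

**Proof.** Part (i) is Grünbaum's inequality for log-concave measures; see [21]. For $x=x_0$, part (ii) is Šidák's inequality [22]. The general case follows because $Z=-Z$ gives

$$\gamma(x+Z)=e^{-\|x-x_0\|^2/(2s^2)}\int_{x_0+Z}\cosh\frac{\langle x-x_0,u-x_0\rangle}{s^2}\,d\gamma(u).\qquad\square$$

For a polyhedron in $H$, we compute the Gaussian measure and centroid in any finite-dimensional subspace containing $x_0$ and the defining normals. Neither depends on the choice of that subspace.

## 3 Main result

We work in a setting that contains (2).

**Assumption 1.** The functions $\phi_1,\dots,\phi_m:H\to[0,\infty)$ satisfy:

(C1) each $\phi_i$ is convex and has an $L_i$-Lipschitz gradient, with $L_i>0$;

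(C2) the function $F=\max_i\phi_i$ has a nonempty zero set $\Gamma$.

Fix $x_0\in H$ and put

$$S=\sum_{i=1}^mL_i,\qquad\bar x=P_\Gamma x_0,\qquad R=\|x_0-\bar x\|.$$

The algorithms use none of these three quantities. Ties in a greedy query may be broken arbitrarily.

Algorithm 1 attempts to divide an upper bound on $F$ by four. For each index it keeps an affine minorant $b_i$ of $\phi_i$ and a counter $t_i$ of the curvature detected in $\phi_i$.

**Algorithm 1. Initialization:** The inputs are $y\in H$, numbers $\Delta,\mu>0$ with $F(y)\le\Delta$, and an integer $B\ge1$. Set $U=\Delta$, $\Omega=H$, and $b_i=0$, $t_i=0$ for all $i$.

**Step 1.** Define

$$W_i(u)=\Delta+t_i\big(U-b_i(y)\big)-b_i(u),\qquad\Pi(u)=\frac\mu2\|u-x_0\|^2-\sum_{i=1}^m\log\frac{W_i(u)}\Delta.\tag{3}$$

Compute $z=\arg\min_\Omega\Pi$, and let $E=\{u:\langle\nabla\Pi(z),u-z\rangle\ge0\}$.

**Step 2.** Make a greedy query at

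$$x=y+\frac1B(z-y).$$

Let $i$ be the returned index. Put $b(u)=\phi_i(x)+\langle\nabla\phi_i(x),u-x\rangle$ and $U'=U-\Delta/(8B)$.

**Step 3.** Perform the first applicable update.

- (a) If $F(x)\le U'$, set $y:=x$ and $U:=U'$.
- (b) If $16\|\nabla b-\nabla b_i\|^2>\mu\Delta(t_i+1)\big(b(x)-b_i(x)\big)$, set $t_i:=t_i+1$.
- (c) Otherwise, set $b_i:=b$ if $t_i\ge1$, and leave $b_i=0$ if $t_i=0$.

**Step 4.** Set $\Omega:=\{u\in E:\ b(u)\le0,\ b_j(u)\le0\text{ for all }j\}$.

**Step 5.** Stop with exit (Ea) if there have been $6B$ updates of type (a), with exit (Eb) if there have been $B$ of type (b), and with exit (Ec) if there have been $120B$ of type (c). Otherwise return to Step 1.

**Remark.** Step 2 is an inertial extrapolation. If the current $y$ was produced from $y^-$ and $z^-$, then

$$x=y+\Big(1-\frac1B\Big)(y-y^-)+\frac1B(z-z^-).$$

Below, $B\to\infty$, so the inertial coefficient tends to one.

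**Remark.** The set $\Omega$ is given by at most $m+2$ affine inequalities, and $z-x_0$ lies in the span of their normals. Hence Step 1 is a convex program in at most $m+2$ variables, and only $O(m)$ vectors are stored.

**Lemma 3.1.** *Under Assumption 1, Algorithm 1 is well defined. The value $V=\min_\Omega\Pi$ starts at $0$ and never exceeds $\mu R^2/2$. A pass of type (a) or (b) decreases $V$ by at most $1$. A pass of type (c) increases $V$ by at least $1/16$.*

**Proof.** The following properties hold initially:

$$F(y)\le U\le\Delta,\qquad b_i\le\phi_i,\qquad b_i=0\text{ if }t_i=0,\qquad\Gamma\subset\Omega\subset\bigcap_i\{b_i\le0\}.\tag{4}$$

They imply $U-b_i(y)\ge0$ and $W_i\ge\Delta$ on $\Omega$. Thus $\Pi$ is smooth and strongly convex on the nonempty closed convex set $\Omega$. Its minimizer $z$ exists, and optimality gives $\Omega\subset E$. Every affine minorant of any $\phi_i$ is nonpositive on $\Gamma$, so each pass preserves (4).

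Initially $V=0$, and at all times $V\le\Pi(\bar x)\le\mu R^2/2$. By Step 5, before each update we also have

$$\sum_it_i\le B-1,\qquad U>U'\ge\Delta/4.\tag{5}$$

Mark the data after a pass by a superscript $+$. For $u\in\Omega^+$, concavity of the logarithm and the identity $W_j(z)-W_j(u)=\langle\nabla b_j,u-z\rangle$ give

$$-\log W_j^+(u)\ge-\log W_j(z)+\frac{\langle\nabla b_j,u-z\rangle}{W_j(z)}+\frac{W_j(u)-W_j^+(u)}{W_j(z)}.$$

Sum over $j$ and expand the quadratic term about $z$. The linear terms add up to $\langle\nabla\Pi(z),u-z\rangle$, which is nonnegative because $u\in E$. Therefore

$$\Pi^+(u)\ge V+\frac\mu2\|u-z\|^2+\sum_{j=1}^m\frac{W_j(u)-W_j^+(u)}{W_j(z)}\qquad(u\in\Omega^+).\tag{6}$$

**Case 1: type (a).** For every $j$, the difference $W_j^+-W_j$ is constant, and

$$W_j^+-W_j\le t_j\big(b_j(y)-b_j(x)\big)=\frac{t_j}B\big(b_j(y)-b_j(z)\big)\le\frac{t_j}B\big(\Delta-b_j(z)\big)\le\frac{t_j}BW_j(z).$$

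By (5) and (6), $V^+\ge V-1$.

**Case 2: type (b).** Only $W_i$ changes, and it increases by the constant $U-b_i(y)$. If $t_i\ge1$, this constant is at most $W_i(z)$ by (3). If $t_i=0$, it equals $U\le\Delta=W_i(z)$. Again $V^+\ge V-1$.

For a pass of type (c), put $\eta=b(x)-U'>0$. Since $z=Bx-(B-1)y$,

$$b(z)=U-\frac\Delta8+B\eta+(B-1)\big(U-b(y)\big).\tag{7}$$

Here $U-b(y)\ge0$ by (4), and $U-\Delta/8\ge U/2\ge\Delta/8$ by (5).

**Case 3: type (c) with $t_i=0$.** No $W_j$ changes. By (7), $\Delta\le8b(z)$ and $b(x)\le U+\eta\le2b(z)$. Since the condition in (b) fails,

$$16\|\nabla b\|^2\le\mu\Delta\,b(x)\le16\mu\,b(z)^2.$$

For $u\in\Omega^+$ we have $b(u)\le0$, so

$$0<b(z)\le\|\nabla b\|\,\|u-z\|\le\sqrt\mu\,b(z)\|u-z\|.$$

Hence $\mu\|u-z\|^2\ge1$, and (6) gives $V^+\ge V+1/2$.

**Case 4: type (c) with $t_i\ge1$.** Only $W_i$ changes. Put

$$w=W_i(z),\qquad\delta=w-W_i^+(z),\qquad d=\nabla b-\nabla b_i.$$

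From (7) and $t_i\le B-1$ we get $W_i^+(z)\le\frac78\Delta-B\eta$. Since $w\ge\Delta$,

$$\delta\ge\frac w8+B\eta.\tag{8}$$

Next,

$$b(x)-b_i(x)\le\eta+U-b_i(x)=\eta+\Big(1-\frac1B\Big)\big(U-b_i(y)\big)+\frac1B\big(U-b_i(z)\big).$$

The three terms on the right are nonnegative. Multiplying by $t_i\le B$ and using (8), we obtain

$$t_i\big(b(x)-b_i(x)\big)\le B\eta+t_i\big(U-b_i(y)\big)+\Delta-b_i(z)=B\eta+w\le8\delta.$$

The condition in (b) fails and $t_i+1\le2t_i$, so $\|d\|^2\le\mu\Delta\delta\le\mu w\delta$. Finally, $W_i(u)-W_i^+(u)=\delta+\langle d,u-z\rangle$. Minimizing the right side of (6) over all $u\in H$ gives

$$V^+-V\ge\frac\delta w-\frac{\|d\|^2}{2\mu w^2}\ge\frac\delta{2w}\ge\frac1{16}.\qquad\square$$

To prove strong convergence we use the convex function

$$\psi(u)=\langle u-x_0,u-\bar x\rangle=\|u-\bar x\|^2+\langle\bar x-x_0,u-\bar x\rangle.\tag{9}$$

**Lemma 3.2.** *Under Assumption 1, Algorithm 1 stops after at most $127B$ queries. Moreover:*

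*(i) at exit (Ea), the final point $y^{\rm out}$ and the initial point $y^{\rm in}$ satisfy*
$$F(y^{\rm out})\le\frac\Delta4,\qquad\psi(y^{\rm out})\le\frac12\max\{\psi(y^{\rm in}),0\}+\frac m\mu;$$

*(ii) exit (Eb) implies $\mu\Delta B\le32S$;*

*(iii) exit (Ec) implies $B\le\mu R^2$.*

**Proof.** The query bound follows from Step 5.

(i) After $6B$ updates of type (a), $U=\Delta/4$. In every pass $\bar x\in\Omega$, so

$$0\le\langle\nabla\Pi(z),\bar x-z\rangle=-\mu\psi(z)+\sum_{j=1}^m\frac{b_j(\bar x)-b_j(z)}{W_j(z)}\le-\mu\psi(z)+m.$$

The point $y^{\rm out}$ is a convex combination of such points $z$ and of $y^{\rm in}$. The weight of $y^{\rm in}$ is $(1-1/B)^{6B}\le1/2$. Convexity of $\psi$ gives the assertion.

(ii) By Lemma 2.2, an update of type (b) requires $\mu\Delta(t_i+1)<32L_i$. Thus $t_i\le32L_i/(\mu\Delta)$ at all times. At exit (Eb), $\sum_it_i=B$.

(iii) By Lemma 3.1, at exit (Ec) we have $\mu R^2/2\ge V\ge120B/16-6B-B=B/2$. □

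An unsuccessful exit therefore identifies which of $S$ and $R$ has been underestimated. The outer method uses this information.

**Algorithm 2. Initialization:** Query $x_0$, and let $i$ be the returned index. If $F(x_0)=0$, return $x_0$. Otherwise set $k=0$ and

$$y_0=x_0,\qquad\Delta_0=F(x_0),\qquad\mu_0=\|\nabla\phi_i(x_0)\|^2/\Delta_0^2.$$

**Step 1.** Run Algorithm 1 with inputs $y_k$, $\Delta_k$, $\mu_k$ and $B=2^k$.

**Step 2.** Set

$$(y_{k+1},\Delta_{k+1},\mu_{k+1})=\begin{cases}(y^{\rm out},\ \Delta_k/4,\ 2\mu_k)&\text{after exit (Ea)},\\(y_k,\ \Delta_k,\ 2\mu_k)&\text{after exit (Eb)},\\(y_k,\ \Delta_k,\ \mu_k/2)&\text{after exit (Ec)}.\end{cases}$$

**Step 3.** Increase $k$ by one and return to Step 1.

Let $\hat x_n$ be the latest point $y_k$ available after $n$ queries. If the algorithm stops at initialization, put $\hat x_n=x_0$.

**Theorem 3.3.** *Under Assumption 1, the points $\hat x_n$ converge strongly to $P_\Gamma x_0$, and*

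$$F(\hat x_n)\le2^{25}\,\frac{(L_1+\dots+L_m)R^2}{n^2}\qquad(n\ge1).\tag{10}$$

**Proof.** We may assume $F(x_0)>0$.

**Claim 1:** *The bound (10) holds.*

Put $\alpha_k=2^k/\mu_k$ and $\beta_k=2^k\mu_k\Delta_k$. Convexity gives $\Delta_0\le R\|\nabla\phi_i(x_0)\|$, so $\mu_0>0$ and $\alpha_0\le R^2$. Lemma 2.2 with $b=0$ gives $\beta_0\le2S$. By Step 2 and Lemma 3.2:

- exit (Ea) changes neither $\alpha_k$ nor $\beta_k$;
- exit (Eb) preserves $\alpha_k$, quadruples $\beta_k$, and requires $\beta_k\le32S$;
- exit (Ec) preserves $\beta_k$, quadruples $\alpha_k$, and requires $\alpha_k\le R^2$.

Hence $\alpha_k\le4R^2$ and $\beta_k\le128S$ for all $k$. Consequently

$$F(y_k)\le\Delta_k=4^{-k}\alpha_k\beta_k\le2^9\,4^{-k}SR^2,\qquad\mu_k\ge\frac{2^k}{4R^2}.\tag{11}$$

Computing $y_{k+1}$ takes at most $1+127(2^{k+1}-1)\le2^{k+8}$ queries in total. If $y_k$ is the latest point available after $n$ queries, then $n<2^{k+8}$, and (10) follows from (11).

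**Claim 2:** *$y_k\to\bar x$ strongly.*

By (11), $\Delta_k\to0$ and $\mu_k\to\infty$. Thus exit (Ea) occurs infinitely often. Since $y_k$ changes only at these exits, Lemma 3.2(i) gives $\limsup_k\psi(y_k)\le0$. By (9), $\{y_k\}$ is bounded.

The function $F$ is convex and continuous, hence weakly lower semicontinuous. All weak cluster points of $\{y_k\}$ therefore lie in $\Gamma$, and the projection inequality yields $\liminf_k\langle\bar x-x_0,y_k-\bar x\rangle\ge0$. Now (9) gives $\|y_k-\bar x\|\to0$. □

**Proof of Theorem 1.1(a).** By Lemma 2.1, the functions (2) satisfy Assumption 1 with $L_i=1$ for $i\le N$ and $L_{N+j}=\|A\|^2$. Their common zero set is (1), and $r^2\le2F$. Apply Theorem 3.3. □

**Corollary 1.** *Let Assumption 1 hold, and suppose that $F(x)\ge\frac\sigma2\operatorname{dist}(x,\Gamma)^2$ on $H$ for some $\sigma>0$. Restart Algorithm 2, with $x_0:=y^{\rm out}$, whenever exit (Ea) occurs. Then each run divides $F$ by at least four and uses at most $2^{13}\sqrt{S/\sigma}$ queries. The value of $\sigma$ is not needed.*

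**Proof.** If the first exit (Ea) occurs at stage $k$, then $\Delta_k=F(x_0)\ge\sigma R^2/2$. By (11), $2^k\le32\sqrt{S/\sigma}$. The run uses at most $2^{k+8}$ queries. □

Algorithm 1 uses the index of the returned constraint and the fact that all the $\phi_i$ attain their minimum value $0$ at a common point. Both can be dispensed with at the cost of logarithmic factors. In exchange, the next method needs the problem constants and uses Gaussian centroids in place of the program (3).

**Theorem 3.4.** *Let $\phi_1,\dots,\phi_m:H\to\mathbb R$ be convex with $L$-Lipschitz gradients, where $L>0$. Suppose that $F=\max_i\phi_i$ has a minimizer $x^*$ with $\|x^*-x_0\|\le R$, and that $\|\nabla\phi_i\|\le G$ on $X=\{u:\|u-x_0\|\le2R\}$ for all $i$. Let $0<\varepsilon\le GR$ and $\Lambda=\log(12GR/\varepsilon)$.*

*There is a deterministic method, given $m,L,R,G,\varepsilon$, that finds $y$ with $F(y)\le\min F+\varepsilon$ using*

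$$O\Big(m\Lambda^2+R\sqrt{mL\Lambda/\varepsilon}\Big)$$

*queries, each of which returns only $F(x)$ and an arbitrary element of $\partial F(x)$. The implied constant is absolute.*

**Proof.** We first describe a procedure whose inputs are $y\in X$, a level $\ell$, and $\Delta\ge\varepsilon/2$ with $F(y)\le\ell+\Delta$. It either finds a point of $X$ with value at most $\ell+\Delta/2$ or certifies that $\min F>\ell$. Subtracting a constant, take $\ell=0$. Put

$$q=\Big\lceil R\sqrt{L/(m\Lambda\Delta)}\Big\rceil,\qquad B=q+1,\qquad s=\min\Big\{\frac R2,\ \frac14\sqrt{q\Delta/L}\Big\},$$

and let $\gamma$ be as in Lemma 2.3. Start with $U=\Delta$ and $K=H$. In each pass, let $z$ be the centroid of $K$. To *cut with* $\zeta$ means to replace $K$ by $K\cap\{u:\langle\zeta,u-z\rangle\le0\}$.

- If $z\notin X$, cut with $\zeta=z-x_0$.
- If $z\in X$, query $x=y+(z-y)/B$. If $F(x)\le U-\Delta/(4B)$, accept: set $y:=x$ and decrease $U$ by $\Delta/(4B)$. Otherwise cut with the returned subgradient $\zeta$.

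A zero subgradient identifies a minimizer and ends the whole method. The procedure stops after $2B$ acceptances, when $F(y)\le\Delta/2$, or as soon as the number $P$ of cuts exceeds $33m\Lambda q$.

**Claim:** *If $F(x^*)\le0$, the second exit does not occur.*

For a cut with $z\notin X$, set $a=0$. Then

$$\langle\zeta,z-x^*\rangle\ge\|\zeta\|^2-R\|\zeta\|\ge2s\|\zeta-a\|.\tag{12}$$

For any other cut, write $\zeta=\sum_i\theta_i\nabla\phi_i(x)$ as a convex combination over the indices active at $x$. Set $a=\sum_i\theta_i\nabla\phi_i(y)$; this vector is used only in the analysis. Apply Lemma 2.2 at $y$ to the tangent of each active $\phi_i$ at $x$, and average with the weights $\theta_i$. This gives

$$\langle\zeta,x-y\rangle\ge F(x)-U+\frac{\|\zeta-a\|^2}{2L}\ge-\frac\Delta{4B}+\frac{\|\zeta-a\|^2}{2L}.$$

We also have $\langle\zeta,x-x^*\rangle\ge F(x)\ge\Delta/2$ and $z-x=q(x-y)$. By the arithmetic–geometric mean inequality,

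$$\langle\zeta,z-x^*\rangle\ge\frac\Delta4+\frac{q\|\zeta-a\|^2}{2L}\ge\frac\Delta8+2s\|\zeta-a\|.\tag{13}$$

Let $Z$ be the set of all $u$ such that

- $|\langle\nabla\phi_i(y),u\rangle|\le\Delta/8$ for every $i$ and each of the at most $2B$ base points $y$;
- $|\langle\zeta-a,u\rangle|\le2s\|\zeta-a\|$ for every cut.

By (12) and (13), $x^*+Z\subset K$. We apply Lemma 2.3 in a finite-dimensional subspace containing all the vectors involved.

Since $\Pr(|\xi|\le\rho)\ge\frac23\min\{\rho,1\}$ and $\Delta/(8sG)\ge\varepsilon/(8GR)$, each slab of the first kind contributes a factor of at least $e^{-\Lambda}$. Each slab of the second kind contributes at least $0.95$. Hence

$$(1-1/e)^P\ge\gamma(K)\ge\exp\Big(-\frac{R^2}{2s^2}-2Bm\Lambda\Big)\,0.95^P.$$

Here $R^2/(2s^2)\le2+8LR^2/(q\Delta)\le2+8m\Lambda q$, while $2B\le4q$ and $\Lambda>2$. Since $\log\big(0.95/(1-1/e)\big)>0.4$, we obtain $0.4P\le13m\Lambda q$. This proves the claim.

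One run of the procedure uses $O(m\Lambda q)=O(m\Lambda+R\sqrt{mL\Lambda/\Delta})$ queries. To finish, maintain an interval containing $\min F$ and $F(y)$, starting from $y=x_0$ and $[F(x_0)-GR,F(x_0)]$. While its length exceeds $\varepsilon$, run the procedure with $\ell$ its midpoint and $\Delta$ half its length. Either outcome multiplies the length by at most $3/4$. There are $O(\Lambda)$ runs, and the values $\Delta^{-1/2}$ sum to $O(\varepsilon^{-1/2})$. □

## 4 Worst-case examples

In this section $H=\ell_2$, $x_0=0$ and $\phi_i=\frac12\operatorname{dist}(\cdot,C_i)^2$. A greedy query then returns the index of a remotest set and the projection onto it. Ties go to the smallest index. For comparison, a *chosen query* specifies both $i$ and $x$, and returns $P_{C_i}x$.

The examples use the resisting-oracle method of Nemirovski and Yudin [23]. Part (ii) below adapts the finite-sum argument of Woodworth and Srebro [13].

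**Example.** Let $v_1,\dots,v_T$ be orthonormal and let $c>0$. Put $\omega_0(x)=c$ and $\omega_k(x)=\langle v_k,x\rangle$. Call the hyperplane $\{\omega_k=\omega_{k-1}\}$ *link $k$* of the chain, for $1\le k\le T$. The residual of the projection onto link $k$ is

$$\rho_1(x)=(\omega_1(x)-c)v_1,\qquad\rho_k(x)=\tfrac12\big(\omega_k(x)-\omega_{k-1}(x)\big)(v_k-v_{k-1})\quad(k\ge2).$$

The point of least norm on all the links is $c\sum_kv_k$. We use three further properties.

(P1) Links of equal parity have orthogonal normals. The residual for an intersection of such links is therefore the orthogonal sum of their $\rho_k$.

(P2) If $x\perp v_{q+1},\dots,v_T$, then $\rho_k(x)=0$ for $k\ge q+2$. In that case all the norms $\|\rho_k(x)\|$ are determined by $x$ and $v_1,\dots,v_q$.

(P3) If $x\perp v_T$, the Cauchy–Schwarz inequality gives
$$\sum_k\|\rho_k(x)\|^2\ge\frac12\sum_k\big(\omega_k(x)-\omega_{k-1}(x)\big)^2\ge\frac{c^2}{2T}.$$

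**Theorem 4.1.** *Let $R>0$ and $n\ge1$, and consider a deterministic method that makes at most $n$ queries and outputs $\hat x$. In each case below there are closed affine subspaces $C_1,\dots,C_m$ of $\ell_2$, with $\operatorname{dist}(0,\bigcap_iC_i)=R$, for which the stated bound holds.*

*(i) For greedy queries, with $m\ge2$ and $p=\min\{\lfloor m/2\rfloor,n\}$,*
$$\max_i\operatorname{dist}(\hat x,C_i)\ge\frac{R\sqrt p}{4n}.$$

*(ii) For chosen queries, with $m\ge4$ and $n\ge p=\lfloor m/4\rfloor$,*
$$\max_i\operatorname{dist}(\hat x,C_i)\ge\frac{Rp}{6n}.$$

**Proof.** In both cases let $T=\lfloor n/p\rfloor+1\le2n/p$, and let unused sets equal $H$. We fix the chain vectors while the method runs. Each is chosen orthogonal to all previously fixed vectors and to all points queried so far.

(i) Use $p$ mutually orthogonal chains with $c=R/\sqrt{pT}$. Each chain defines two sets: the intersection of its odd links and the intersection of its even links. The common point of least norm has norm $R$.

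At a query $x$, all vectors not yet fixed will be orthogonal to $x$. By (P1) and (P2), the $m$ distances, and hence the returned index, are already determined. If that index belongs to a chain with an unfixed vector, fix the first such vector. By (P2), this determines the projection, and later choices do not alter the answer.

Each query fixes at most one vector. At the end, some chain therefore has its last vector unfixed. Choose all remaining vectors orthogonal to $\hat x$ as well. By (P3), one of the two sets of that chain has squared distance from $\hat x$ at least

$$\frac{c^2}{4T}=\frac{R^2}{4pT^2}\ge\frac{pR^2}{16n^2}.$$

(ii) Use one chain with $c=R/\sqrt T$. Reserve $2p$ indices for odd links and $2p$ other indices for even links. Each $C_i$ will be the intersection of the links assigned to $i$.

Divide the queries into $T$ consecutive blocks of at most $p$ queries. During block $k$, answer using only links $1,\dots,k-1$. At the end of the block, fix $v_k$ and assign link $k$ to $p$ indices of the appropriate class that were not queried in that block. Choose $v_T$ orthogonal to $\hat x$ as well.

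These answers are correct for the final sets. In block $k$, no queried set carries link $k$. In earlier blocks, every query point is orthogonal to $v_{k-1}$ and $v_k$, so $\rho_k$ vanishes there. By (P1) and (P3),

$$\sum_i\operatorname{dist}(\hat x,C_i)^2\ge\frac{pc^2}{2T}.$$

At most $4p$ terms are nonzero, so some distance is at least $R/(\sqrt8\,T)\ge Rp/(6n)$. □

**Proof of Theorem 1.1(b).** By translation we may take $x_0=0$. Let $a$ be the prescribed operator norm, and put $A=aI$ and $S=N+Ma^2$.

If $N\ge Ma^2$, take the $C_i$ from Theorem 4.1(i) with $m=N$, and let every $Q_j$ be the whole space. Otherwise let every $C_i$ be the whole space, and put $Q_j=aC_j'$, with the $C'_j$ from Theorem 4.1(i) for $m=M$. In either case a greedy query for the split problem is simulated by one greedy query for the $m$ sets. Since $\lfloor m/2\rfloor\ge m/3$,

$$r(\hat x)\ge\frac R{4n}\sqrt{\frac{\max\{N,Ma^2\}}3}\ge\frac{R\sqrt S}{4\sqrt6\,n}\ge\frac{R\sqrt S}{10n}.\qquad\square$$

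**Corollary 2.** *Let $m\ge2$ and $n\ge1$. Consider families of $m$ closed convex sets in $\ell_2$ with a common point within distance $R$ of $x_0$. The smallest worst-case value of $\max_i\operatorname{dist}(\hat x,C_i)$ achievable by a deterministic method with $n$ greedy queries lies between $1/7$ and $2^{13}$ times*

$$\frac{R\sqrt{\min\{m,n\}}}{n}.$$

**Proof.** The lower bound is Theorem 4.1(i). For $n\ge m$, the upper bound follows from Theorem 3.3. For $n<m$, project repeatedly onto the remotest set. The squared step lengths sum to at most $R^2$, so one of the first $n$ query points has error at most $R/\sqrt n$. □

**Remark.** Apply Theorem 4.1(i) to $\phi_i=\frac L2\operatorname{dist}(\cdot,C_i)^2$, for which one may take $G=3LR$. For $m\ge2$ and $\varepsilon\le LR^2/(32m)$, every deterministic method then needs at least $R\sqrt{mL/(96\varepsilon)}$ queries. In this range, Theorem 3.4 is optimal up to its logarithmic factors.

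## 5 Conclusions

We determined, up to an absolute constant, how fast a deterministic method can solve a consistent split system with known optimal values when it sees only the most violated constraint. In infinite dimension, for $N,M\ge2$ and $n\ge\max\{N,M\}$, the optimal error is of order $R\sqrt{N+M\|A\|^2}/n$. One inertial method attains this rate while keeping the two properties sought in [5]: strong convergence and independence from prior knowledge of $\|A\|$. Up to logarithms, the same square-root dependence on the number of pieces holds for black-box minimization of a finite maximum of smooth convex functions.

The results concern the number of queries, with the auxiliary programs and centroids computed exactly, and the constants have not been optimized. For functions other than indicators, Theorem 1.1 ranks the constraints by their Moreau gaps. We make no claim for ranking them by residual norms alone.
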